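\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{asmp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MG}{\mathcal{G}}
\newcommand{\MK}{\mathcal{K}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\Lam}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
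\newcommand{\Qo}{Q_{\mathrm{out}}}
\newcommand{\Qt}{Q_{\mathrm{trunc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\rnk}{rank}
\DeclareMathOperator{\eig}{EIG}

\title{The exact limit of recovering joint and individual structure\\ from a network and its covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network and its node covariates carry some latent structure in common and some separately. We determine how accurately these parts can be recovered when both datasets are noisy enough that neither yields a consistent embedding. For a Bernoulli network with a low-rank departure from constant density and $o(n)$ Gaussian covariates, we obtain in closed form the exact asymptotic minimax error of the joint components, of both sets of individual components, and of both signal matrices. One algorithm attains all of these errors without knowing the signal strengths or the angles between the subspaces. It repeatedly multiplies the covariates by the adjacency matrix, and uses a Chebyshev identity to read off the action of the unknown signal on the resulting subspace. Methods that first truncate the network to its leading eigenvectors are strictly suboptimal whenever joint structure is present. A controllability criterion describes exactly which directions can be recovered. In particular, covariates can expose network structure that is orthogonal to them and invisible in the spectrum of the network. The results extend to controllable multiplex networks whose degrees diverge arbitrarily slowly.
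\end{abstract}

\section{Introduction}

When a network is observed together with measurements on its nodes, one would like to know which patterns appear in both sources and which appear in only one. \citet{James2024} made this question precise by defining the joint subspace as the intersection of the column spaces of the expected adjacency matrix and the expected covariate matrix. What remains of each column space is individual. They estimate these subspaces from the leading eigenvectors of the network and the leading singular vectors of the covariates. For bounded ranks, their error bound has order $(\epsilon^{(1)}+\epsilon^{(2)})/\delta$, where $\epsilon^{(1)}$ and $\epsilon^{(2)}$ are the noise-to-signal ratios of the two datasets and $\delta$ measures the separation of the individual subspaces.

This bound is informative when each dataset can already be embedded accurately. Combining the datasets matters most when this is not so, that is, when $\epsilon^{(1)}$ and $\epsilon^{(2)}$ are of constant order. \citet{James2024} point out that the initial truncation may lose signal, and they propose a nonconvex refinement for this reason, without an error analysis. This leaves open how much information the two datasets contain together, which parts of the structure can be recovered at all, and whether the information can be extracted when some signal eigenvalues are too weak to appear in a scree plot.

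We answer these questions for a network whose signal is a low-rank departure from constant density. Let $\Lam$ be the network signal and $\Om$ the Gram matrix of the covariate signal, both written in noise units in an orthonormal basis $V$ of the total signal space. The answers are governed by the matrix
\begin{equation}\label{eq:Q}
Q=I-\int_{-2}^{2}\big(I+\Om+\Lam^2-x\Lam\big)^{-1}\,\nu(dx),\qquad \nu(dx)=\frac{\sqrt{4-x^2}}{2\pi}\,dx .
\end{equation}
Our contributions are the following.
\begin{itemize}
\item We construct from the data a low-dimensional subspace that captures the fraction $a^\top Qa$ of every unit signal direction $Va$. We prove that no method can guarantee more in any direction, even if it is given $\Lam$ and $\Om$.
\item We give an algorithm that attains the exact minimax errors of the joint components, the individual components and the two signal matrices simultaneously. It uses neither $\Lam$ nor $\Om$, and it involves no nonconvex optimization.
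\item We show that the unrecoverable directions are spanned by the eigenvectors of the network signal that are both at or below the spectral threshold and exactly orthogonal to the covariate signal. We also quantify the loss caused by truncation.
\item We extend the limit to multiplex networks, and attain it there whenever the covariates satisfy a controllability condition.
\end{itemize}

For an illustration, take one joint component $M$, one network individual component $R^{(1)}$ and one covariate individual component $R^{(2)}$, mutually orthogonal. Table~\ref{tab:ex} compares two models, specified in Section~\ref{sec:example}, with the same subspaces, the same signal eigenvalues and the same covariates. Neither centered network has an outlying eigenvalue, and the covariates are uncorrelated with $R^{(1)}$. Nevertheless, $R^{(1)}$ can be estimated with squared correlation $0.366$ in the first model. In the second it cannot be estimated at all.

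\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $M$ & $R^{(1)}$ & $R^{(2)}$\\
\hline
Optimal value, Model I & $0.577$ & $0.366$ & $0.5$\\
Optimal value, Model II & $0.618$ & $0$ & $0.5$\\
Upper bound after truncation, either model & $0.5$ & $0$ & $0.5$\\
\hline
\end{tabular}
\caption{Limiting squared correlation between estimated and true components.}
\label{tab:ex}
\end{table}

\subsection{Related Work}

Joint and individual decompositions of data matrices go back to \citet{Lock2013} and \citet{Feng2018}. \citet{Yang2025} analyze the spectral approach and give minimax lower bounds. \citet{Song2026} correct its bias and obtain the minimax rate for two Gaussian matrices with comparable ranks. Their rate is sharp up to constants and assumes that both signals exceed a large multiple of the noise level. Our results concern the constant itself, at every fixed signal strength. For a single matrix, the eigenvector transition is described by \citet{BGN2011}, the associated spectral measures by \citet{Noiry2021}, and optimal shrinkage by \citet{Gavish2017}. Without covariates, our estimate of the network signal reduces to optimal eigenvalue shrinkage.

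Sharp thresholds for networks with covariates are known when the sources carry the same community labels, or noisy copies of them \citep{Deshpande2018,Gong2026}. It is also known that side information helps local algorithms below the spectral threshold \citep{MosselXu2016}. The column space model of \citet{James2024} has an additional feature, which drives Table~\ref{tab:ex}: joint components need not be eigenvectors of the network signal.

The closest results are Bayesian. When latent positions are drawn independently from a known prior and the parameters are known, limiting errors are described by fixed point equations \citep{Lesieur2017,Lelarge2019}. Versions with covariates and several networks are studied by \citet{RMV2019}, \citet{Mayya2019} and \citet{Reeves2020}. Equation~\eqref{eq:Phi} below is the Gaussian-prior case of these equations, and we do not claim it as new. The corresponding algorithm, approximate message passing, takes the signal parameters as input \citep{MV2021}. Its empirical Bayes versions learn them from outlying principal components \citep{Zhong2022,Nandy2024}. We show that the Gaussian-prior value is the minimax value over deterministic signals, and that it can be attained for the joint and individual components with no knowledge of the signal, including the part below the threshold. Our lower bound is proved directly for Bernoulli edges and allows indefinite $\Lam$.

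Several tools are borrowed. The lower bound combines the van Trees inequality \citep{Gill1995} with the cavity method and the device of adding a vanishing amount of side information to weaken posterior correlations \citep{Montanari2008,Eldan2020}. The upper bound uses the Fock space model of semicircular variables \citep{VDN1992}. Estimating moments of an unobserved matrix and combining them by polynomial approximation is in the spirit of \citet{Kong2018}. The controllability criterion is that of linear systems theory \citep{Hautus1969}.

\subsection{Notation}

We write $\MC(B)$ for the column space of $B$, $B^+$ for its pseudoinverse, and $\MP_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$. The set $\OO_{n,r}$ consists of the $n\times r$ matrices with orthonormal columns, and $\eig(B,r)\in\OO_{n,r}$ holds eigenvectors for the $r$ eigenvalues of largest magnitude. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. The Procrustes distance on $\OO_{n,r}$ is
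\begin{equation}\label{eq:proc}
d(\wh U,U)=\min_{O\in\OO_{r,r}}\|\wh U-UO\|_F=\Big\{2r-2\tr\big[(U^\top\wh U\wh U^\top U)^{1/2}\big]\Big\}^{1/2}.
\end{equation}
Unless stated otherwise, limits are taken as $n\to\infty$, and random quantities converge in probability.

\section{Methodology}

\subsection{Modeling weak joint and individual structure}

We observe a symmetric adjacency matrix $A\in\{0,1\}^{n\times n}$ with mean $P$ and a covariate matrix $X\in\R^{n\times p}$ with mean $W$. Let $\rho=\rho_n$ be the baseline edge probability and $\tau$ the standard deviation of the covariate noise. We express the means in noise units by writing
\[
P=\rho 1_n1_n^\top+\sqrt{n\rho(1-\rho)}\,\bar P,\qquad W=\tau\sqrt n\,\bar W,
\]
and we normalize the data in the same way:
\[
\bar A=\frac{A-\rho1_n1_n^\top}{\sqrt{n\rho(1-\rho)}},\qquad \bar X=\frac{X}{\tau\sqrt n}.
\]

\begin{defn}\label{def:class}
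Fix symmetric $r\times r$ matrices $\Lam$ and $\Om\succeq0$ with $\MC(\Lam)+\MC(\Om)=\R^r$. The class $\MS_n=\MS_n(\Lam,\Om)$ consists of the signals
\[
\bar P=V\Lam V^\top,\qquad \bar W=VC_n,
\]
indexed by $C_n\in\R^{r\times p}$ with $C_nC_n^\top=\Om$ and by $V=n^{-1/2}(y_1,\dots,y_n)^\top\in\R^{n\times r}$ with
\[
\|V^\top V-I\|\le n^{-1/4},\qquad \|V^\top1_n\|\le n^{1/4},\qquad \max_i\|y_i\|^2\le(n\rho)^{1/4}.
\]
\end{defn}

The first two conditions say that the columns of $V$ are nearly orthonormal and nearly centered. The third gives $P_{ij}=(1+o(1))\rho$ uniformly. The matrices $\Lam$ and $\Om$ need not commute, and $\Lam$ may have repeated eigenvalues of either sign.

\begin{asmp}\label{asmp}
The variables $A_{ij}\sim\mathrm{Ber}(P_{ij})$, $i\le j$, and $X_{ij}\sim N(W_{ij},\tau^2)$ are mutually independent. Moreover, $\rho\le1/2$, $n\rho/\log n\to\infty$ and $\rnk(\Om)\le p=o(n)$.
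\end{asmp}

Following \citet{James2024}, the joint subspace is $\MM=\MC(\bar P)\cap\MC(\bar W)$, and the individual subspaces are $\MC(\MP_{\MM^\perp}\bar P)$ and $\MC(\MP_{\MM^\perp}\bar W)$. Their orthonormal bases $M$, $R^{(1)}$, $R^{(2)}$ are the \emph{components}, with dimensions $r_M$, $r_1$, $r_2$. Since $1_n\notin\MC(V)$ for large $n$, centering the network does not change $\MM$. It only removes the known constant direction from the network.

Applying the same definitions to $\MC(\Lam)$ and $\MC(\Om)$ gives orthonormal bases $M_0$, $R_0^{(1)}$, $R_0^{(2)}$ in $\R^r$. For suitable choices of bases,
\begin{equation}\label{eq:bases}
M=VM_0+o(1),\qquad R^{(k)}=VR_0^{(k)}+o(1),\quad k=1,2.
\end{equation}

\subsubsection{Connection with latent space models}

In terms of the rows of $V$,
\begin{equation}\label{eq:latent}
P_{ij}=\rho+c_n\,y_i^\top\Lam y_j,\qquad c_n=\sqrt{\rho(1-\rho)/n},
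\end{equation}
so the network is a generalized random dot product graph. An eigenvalue $\theta$ of $\Lam$ produces an outlying eigenvalue of $\bar A$ exactly when $|\theta|>1$. For a sparse blockmodel with equal expected degrees, this is the Kesten--Stigum threshold. Holding $\Lam$ and $\Om$ fixed keeps the ratios $\epsilon^{(1)}$ and $\epsilon^{(2)}$ of constant order.

\subsection{Estimation}

The procedure first finds a subspace that contains the usable information, and then estimates the part of each target that lies in this subspace. Its only tuning parameter is a depth $m$, which should be large.

\subsubsection{Propagating the covariates}

Let $\wh O$ hold the eigenvectors of $\bar X^\top\bar X$ with eigenvalue above $1+1/m$, and set
\begin{equation}\label{eq:F}
F_0=\bar X\wh O,\qquad F_1=\bar AF_0,\qquad F_{j+1}=\bar AF_j-F_{j-1}.
\end{equation}
Let $U$ hold the eigenvectors of $\bar A$ whose eigenvalues $\lambda$ satisfy $|\lambda|>2+1/m$. Let $\Theta$ be the diagonal matrix of the corresponding solutions of $\theta+1/\theta=\lambda$ with $|\theta|>1$. We work in the column space of
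\[
B=\begin{pmatrix}U&F_0&\cdots&F_{m-1}\end{pmatrix}.
\]
Put $\wt B=B(B^\top B)^+$, so that $\Pi_m=\wt BB^\top$ is the projection onto $\MC(B)$.

\subsubsection{Estimating the signal on the subspace}

Although $\bar P$ cannot be estimated consistently, its compression $\Pi_m\bar P\Pi_m$ can. The plug-in estimate $\Pi_m\bar A\Pi_m$ is biased, because $\Pi_m$ depends on the network noise. The Chebyshev recursion \eqref{eq:F} removes this bias through the approximate identity
\[
F_i^\top\bar PF_j\approx F_0^\top F_{i+j+1},
\]
whose right side is observed. More generally, for a polynomial $\phi(x)=\sum_{l\ge1}\phi_lx^l$, let $H(\phi)$ be the symmetric matrix, partitioned like $B^\top B$, with blocks
\begin{equation}\label{eq:H}
H_{UU}=\phi(\Theta)(I-\Theta^{-2}),\qquad H_{Uj}=\phi(\Theta)\Theta^jU^\top F_0,\qquad H_{ij}=\sum_{l\ge1}\phi_lF_0^\top F_{i+j+l}.
\end{equation}
Define $\MK(\phi)=\wt BH(\phi)\wt B^\top$ and $Y=F_0-\wt B_0$, where $\wt B_0$ is the block of $\wt B$ in the position of $F_0$.

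\begin{prop}\label{prop:compress}
Under Assumption~\ref{asmp}, for every sufficiently large fixed $m$ and every polynomial $\phi$ with $\phi(0)=0$, uniformly over $\MS_n$,
\[
\|\MK(\phi)-\Pi_m\phi(\bar P)\Pi_m\|_F\to0,\qquad \|Y\wh O^\top-\Pi_m\bar W\|_F\to0.
\]
\end{prop}

To separate joint from individual structure, we apply the proposition to
\[
\chi_m(x)=1-(1-x^2/\sqrt m)^m,
\]
for which $\chi_m(\bar P)$ approximates the projection onto $\MC(\bar P)$. This gives the principal angles between the two true signal spaces. The directions with angle zero are the joint ones. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Joint and individual estimation by covariate propagation}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\bar A$, $\bar X$, depth $m$
\State \quad Compute $\wh O$, $F_0,\dots,F_{4m}$, $U$, $\Theta$, $\wt B$ and $Y$
\State \quad $\wh P=\MK(x\mapsto x)$ and $\wh W=Y\wh O^\top$, each projected onto the Frobenius ball of radius $m$
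\State \quad $S=(F_0^\top F_0-I)^{-1/2}$
\State \quad $J=$ the projection onto the eigenvectors of $S\,H(\chi_m)_{00}\,S$ with eigenvalue above $1-1/m$
\State \quad $\wh\MP_M=YSJSY^\top$,\quad $\wh\MP_1=\MK(\chi_m)-\wh\MP_M$,\quad $\wh\MP_2=YS^2Y^\top-\wh\MP_M$
\State \textbf{Output:} $\wh P$, $\wh W$, $\wh M=\eig(\wh\MP_M,r_M)$ and $\wh R^{(k)}=\eig(\wh\MP_k,r_k)$, $k=1,2$
\end{algorithmic}
\end{algorithm}

The ranks enter only in the last line, to fix the number of columns reported. The main cost is one singular value decomposition of $X$, a few extreme eigenpairs of $\bar A$, and $4m$ products of $A$ with a matrix of bounded width. We treat $\rho$ and $\tau$ as known. For a single network they may be replaced by the observed edge density and, if $p>\rnk(\Om)$, by the smallest singular value of $X/\sqrt n$; see Appendix~\ref{app:upper}.

\section{Exact Estimation Error}

We first record how to compute the matrix $Q$ in \eqref{eq:Q}. For $Q'\succeq0$, let
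\begin{equation}\label{eq:Phi}
\Phi(Q')=I-(I+\Om+\Lam Q'\Lam)^{-1}.
\end{equation}

\begin{lem}\label{lem:Q}
Let $D=I+\Om+\Lam^2$ and $K=D^{-1/2}\Lam D^{-1/2}$.
\begin{enumerate}[(a)]
\item We have $\|K\|\le1/2$ and
\[
Q=I-2D^{-1/2}\big(I+\sqrt{I-4K^2}\big)^{-1}D^{-1/2}=\lim_{t\to\infty}\Phi^t(I).
\]
In particular, $0\preceq Q=\Phi(Q)$.
\item For each $\ep>0$ there is $\eta>0$ such that $0\preceq Q'\preceq\Phi(Q')+2\eta I$ implies $Q'\preceq Q+\ep I$.
\end{enumerate}
\end{lem}

Our first theorem says that $\MC(B)$ is the best low-dimensional subspace in all signal directions at once. Here and in the next theorem, competing procedures may depend on $\Lam$ and $\Om$.

\begin{thm}\label{thm:subspace}
Suppose that Assumption~\ref{asmp} holds, and let $\ep>0$.
\begin{enumerate}[(a)]
\item For every sufficiently large fixed $m$, the rank of $\Pi_m$ is at most $(m+1)r$ with probability tending to one, and
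\[
\inf_{\MS_n}\PP\big(\|V^\top\Pi_mV-Q\|\le\ep\big)\to1.
\]
\item For every sequence of data-dependent orthogonal projections $\wh\Pi$ of bounded rank,
\[
\sup_{\MS_n}\PP\big(V^\top\wh\Pi V\preceq Q+\ep I\big)\to1.
\]
\end{enumerate}
\end{thm}

The main result gives the exact minimax errors.

\begin{thm}\label{thm:minimax}
Under Assumption~\ref{asmp}, with infima over all estimators and $k=1,2$,
\begin{align*}
&\text{Joint components:}&\lim_n\inf_{\wh M}\sup_{\MS_n}\E\,d(\wh M,M)&=\Big\{2r_M-2\tr\big[(M_0^\top QM_0)^{1/2}\big]\Big\}^{1/2},\\
&\text{Individual components:}&\lim_n\inf_{\wh R^{(k)}}\sup_{\MS_n}\E\,d(\wh R^{(k)},R^{(k)})&=\Big\{2r_k-2\tr\big[(R_0^{(k)\top}QR_0^{(k)})^{1/2}\big]\Big\}^{1/2},\\
&\text{Network signal:}&\lim_n\inf_{\wh P}\sup_{\MS_n}\E\|\wh P-\bar P\|_F^2&=\tr(\Lam^2)-\tr(\Lam Q\Lam Q),\\
&\text{Covariate signal:}&\lim_n\inf_{\wh W}\sup_{\MS_n}\E\|\wh W-\bar W\|_F^2&=\tr\{\Om(I-Q)\}.
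\end{align*}
Algorithm~\ref{alg} attains all of these values for every $(\Lam,\Om)$: in each line, $\lim_{m\to\infty}\limsup_n$ of its maximum risk over $\MS_n$ equals the right side. For every sufficiently large $m$, it also satisfies $\PP(\rnk J=r_M)\to1$.
\end{thm}

Thus there is no asymptotic cost to not knowing the signal strengths, the angles, or which covariate directions are shared with the network.

Call a unit vector $a\in\R^r$ \emph{recoverable} if there are $c>0$ and data-dependent projections $\wh\Pi$ of bounded rank such that $\inf_{\MS_n}\PP(\|\wh\Pi Va\|\ge c)\to1$.

\begin{cor}\label{cor:control}
Under Assumption~\ref{asmp}, a unit vector is recoverable if and only if it is not orthogonal to
\[
\MC(Q)=\mathrm{span}\{a:\Lam a=\theta a\text{ for some }|\theta|>1\}+\MC\begin{pmatrix}\Om&\Lam\Om&\cdots&\Lam^{r-1}\Om\end{pmatrix}.
\]
Equivalently, the unrecoverable subspace is spanned by the eigenvectors $a$ of $\Lam$ with $|\theta|\le1$ and $\Om a=0$. It is contained in $\MC(R_0^{(1)})$.
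\end{cor}

The second summand is the controllable subspace of the pair $(\Lam,\Om)$. If $\Lam$ has distinct eigenvalues and none of its eigenvectors is annihilated by $\Om$, then every direction is recoverable, however weak the network is.

The next result applies to every method that begins by truncating the two datasets.

\begin{cor}\label{cor:trunc}
Under Assumption~\ref{asmp}, let $\wt\Pi$ project onto the span of the $\rnk(\Om)$ leading left singular vectors of $X$ and any bounded number of eigenvectors of $A$. Then, uniformly over $\MS_n$,
\[
V^\top\wt\Pi V\preceq\Qt+o_P(1)I,\qquad \Qt=I-\{\Om+\max(I,\Lam^2)\}^{-1}.
\]
Moreover $\Qt\preceq Q$, with equality if and only if $\Lam\Om=0$. If $r_M\ge1$, every method whose components lie in this span therefore has a strictly suboptimal limiting error for at least one of $M$, $R^{(1)}$, $R^{(2)}$.
\end{cor}

The spectral method of \citet{James2024} is of this kind. The corollary does not cover their refinement step, which returns to the full data.

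\subsection{Multiplex networks}

Suppose now that we observe $X$ and a fixed number $L$ of independent network layers. Layer $a$ has baseline $\rho_a\le1/2$, normalized adjacency matrix $\bar A_a$ and signal $\bar P_a=V\Lam_aV^\top$. In Definition~\ref{def:class}, put $\rho=\min_a\rho_a$ and require that the columns of $\Om,\Lam_1,\dots,\Lam_L$ span $\R^r$. The joint subspace is $\MC(\bar W)\cap\bigcap_a\MC(\bar P_a)$, and each of the $L+1$ sources has an individual subspace. Define
\[
\Phi(Q')=I-\Big(I+\Om+\sum_a\Lam_aQ'\Lam_a\Big)^{-1},\qquad Q=\lim_{t\to\infty}\Phi^t(I).
\]

We propagate the covariates along words $w$ in the letters $1,\dots,L$. Set $F_\emptyset=F_0$. Set $F_{aw}=\bar A_aF_w-F_{w'}$ if $w=aw'$, and $F_{aw}=\bar A_aF_w$ if $w$ does not begin with $a$. Take $B=(F_w)_{|w|<m}$, with no eigenvectors. For layer $a$, replace \eqref{eq:H} by the symmetric part of the matrix with blocks
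\[
H^a(\phi)_{vw}=\sum_{l\ge1}\phi_lF_0^\top F_{v^*a^lw},
\]
where $v^*$ is $v$ reversed. In the definition of $J$, use the average over $a$ of $H^a(\chi_m)_{\emptyset\emptyset}$. The other steps of Algorithm~\ref{alg} are carried out for each layer.

\begin{thm}\label{thm:multi}
Suppose that Assumption~\ref{asmp} holds for each layer, with its degree condition weakened to $n\rho_a\to\infty$. Then Theorem~\ref{thm:subspace}(b) and the lower bounds in Theorem~\ref{thm:minimax} hold with this $Q$, for the joint components and for each source. Suppose also that no proper subspace of $\R^r$ contains $\MC(\Om)$ and is invariant under every $\Lam_a$. Then both theorems hold in full for the modified algorithm, with $\rnk\Pi_m\le rmL^m$.
\end{thm}

For $L=1$, this removes the logarithmic degree requirement whenever $(\Lam,\Om)$ is controllable.

\section{Example: Components That Interact in the Network}\label{sec:example}

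Write $y_i=(s_i,t_i,u_i)^\top$ for three standardized, uncorrelated node traits, and let $\Om=\diag(1,0,1)$. The covariates thus measure $s$ and $u$ with noise. The models of Table~\ref{tab:ex} are
\[
\text{I:}\quad P_{ij}=\rho+c_n(s_it_j+t_is_j),\qquad\qquad\text{II:}\quad P_{ij}=\rho+c_n(s_is_j-t_it_j).
\]
In both, $s$ is joint, $t$ is individual to the network, $u$ is individual to the covariates, and $\Lam$ has eigenvalues $1,-1,0$. Lemma~\ref{lem:Q} gives
\[
Q_{\mathrm I}=\diag\Big(\frac1{\sqrt3},\frac{\sqrt3-1}2,\frac12\Big),\qquad Q_{\mathrm{II}}=\diag\Big(\frac{\sqrt5-1}2,0,\frac12\Big),
\]
while $\Qt=\diag(1/2,0,1/2)$ in both models. In Model I, nodes with large $t_i$ tend to have neighbors with large $s_j$, so the covariates of the neighbors are informative about $t_i$. In Model II, $t$ is an eigenvector at the threshold and is orthogonal to the covariate signal.

The relative loss from truncation is unbounded. If $\Om_{11}=\omega$ in Model II, the optimal squared correlation for the joint component is $(\sqrt{\omega^2+4\omega}-\omega)/2$, which behaves like $\sqrt\omega$ as $\omega\to0$. After truncation it is at most $\omega/(1+\omega)$.

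\section{Discussion}

When both datasets are noisy, the matrix \eqref{eq:Q} describes how well each part of the joint and individual decomposition can be recovered. Part of the information is spread over the bulk eigenvectors of the network. Each of them is useless alone, but the covariates indicate how to combine them.

The results have limits. They are asymptotic, with $n\to\infty$ before $m\to\infty$, and we give no finite-sample rule for $m$. Optimality is in the minimax sense, so nonlinear methods may improve on our errors when the latent positions have special structure, such as a few clusters. The baseline density is constant, which excludes strong degree heterogeneity. Finally, we have not determined the limit when $p$ is proportional to $n$, or attained it for multiplex networks that are not controllable.

\appendix

\section{Proofs of main results}

Throughout, $q=\rnk(\Om)$, and $C\in\R^{r\times q}$ is fixed with $CC^\top=\Om$. For $|x|<2$, put
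\[
\Psi(x)=(I-x\Lam+\Lam^2)^{-1},\qquad h(x)=I+C^\top\Psi(x)C,\qquad \Qo=I-\max(I,\Lam^2)^{-1}.
\]
To prove that a statement holds uniformly over $\MS_n$, we prove it along an arbitrary sequence of signals.

\subsection{The limiting matrix}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
(a) Since $D\pm2\Lam=(I\pm\Lam)^2+\Om\succeq0$, we have $\|K\|\le1/2$. The even moments of $\nu$ are the Catalan numbers, so for $|z|\le1/2$,
\[
\int\frac{\nu(dx)}{1-zx}=\frac2{1+\sqrt{1-4z^2}}=:e(z).
\]
The first formula follows from $D-x\Lam=D^{1/2}(I-xK)D^{1/2}$. By induction, $I-\Phi^t(I)=D^{-1/2}e_t(K)D^{-1/2}$, where $e_0=0$ and $e_{t+1}(z)=1/(1-z^2e_t(z))$. This scalar sequence increases to the smallest nonnegative fixed point of the recursion, which is $e(z)$.

(b) The map $\Phi$ is continuous, order preserving and bounded above by $I$. If $0\preceq Q'\preceq\Phi(Q')$, then $Q'\preceq\Phi^t(Q')\preceq\Phi^t(I)$ for all $t$, so $Q'\preceq Q$. If (b) failed, a limit point of counterexamples as $\eta\to0$ would contradict this.
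\end{proof}

Part (a) with $\Om$ replaced by zero gives $\int\Psi\,d\nu=I-\Qo$. By the Woodbury identity, the integrand in \eqref{eq:Q} equals $\Psi-\Psi Ch^{-1}C^\top\Psi$. Hence
\begin{equation}\label{eq:split}
Q=\Qo+\int\Psi Ch^{-1}C^\top\Psi\,d\nu .
\end{equation}

\subsection{Inner products of the propagated covariates}\label{app:inner}

In this subsection we allow $L$ layers and assume only that $n\rho_a\to\infty$.

\medskip\noindent\textbf{The covariates.}
Write $C_n=CO_n^\top$ with $O_n\in\OO_{p,q}$, and let $E=\bar X-\bar W$ and $\mathbf e=1_n/\sqrt n$. The entries of $E$ are independent $N(0,1/n)$ and $p=o(n)$. Thus $\|E^\top E-I\|$, $\|V^\top E\|$ and $\|\mathbf e^\top E\|$ tend to zero, and
\[
\|\bar X^\top\bar X-I-O_nC^\top CO_n^\top\|\to0.
\]
Take $m$ so large that $1/m$ is smaller than every eigenvalue of $C^\top C$. By the Weyl and Davis--Kahan inequalities, $\wh O$ has $q$ columns with probability tending to one, and $\|\wh O-O_n\|\to0$ after a rotation of its columns. Such a rotation changes no output of the algorithm. We may therefore write
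\begin{equation}\label{eq:G}
F_0=VC+N,\qquad G=\begin{pmatrix}V&N\end{pmatrix},\qquad G^\top G\to I,\qquad G^\top\mathbf e\to0 .
\end{equation}
The matrix $G$ is independent of the networks.

\medskip\noindent\textbf{The network noise.}
The matrices $Z_a=\bar A_a-\bar P_a$ have independent centered entries on and above the diagonal. These entries have variance $(1+o(1))/n$ uniformly, and they are bounded by $\gamma_n=(n\rho/2)^{-1/2}\to0$. For a word $w=w_1\cdots w_j$, write $Z_w=Z_{w_1}\cdots Z_{w_j}$, and define $\Lam_w$ likewise. Let $\alpha_w$ be the number of noncrossing pairings of $\{1,\dots,j\}$ in which paired positions carry the same letter.

\begin{lem}\label{lem:iso}
For each word $w$, we have $u^\top Z_wv-\alpha_wu^\top v\to0$ in $L^2$, uniformly over deterministic unit vectors $u,v$.
\end{lem}

\begin{proof}
Expand $u^\top Z_wv$ over walks $i_0,\dots,i_j$, and group the walks by the pattern of coincidences among their vertices. An edge is an unordered pair of vertices together with a layer. A connected pattern with $s$ vertices and $e$ distinct edges has $s\le e+1$, with equality only for trees.

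A walk contributes to the mean only if it uses each of its edges at least twice. Its expected weight is then $O(\gamma_n^{j-2e}n^{-e})$. The sum of $|u_{i_0}v_{i_j}|$ over the labelings of a pattern is at most $n^{s-1}$. So only patterns with $s=e+1$ and $j=2e$ survive. These walks traverse each edge of a tree exactly twice. They are closed, their patterns correspond bijectively to the pairings counted by $\alpha_w$, and each pattern contributes $u^\top v+o(1)$.

Two walks contribute to the variance only if they share an edge and together use each edge at least twice. Their union is then connected, and the covariance of their weights is $O(\gamma_n^{2j-2e}n^{-e})$. In the sum over labelings, a vertex contributes a factor at most $n$, $\sqrt n$ or $1$, according as it carries none, one or at least two of the four endpoints. The sum is therefore at most $n^{s-3/2}$, unless all four endpoints coincide, in which case it is at most $n^{s-1}$. The only patterns not yet negligible are pairs of closed walks on a tree. These use their shared edge at least four times, so $2j-2e\ge2$. The variance is $O(n^{-1/2}+\gamma_n^2)$.
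\end{proof}

\noindent\textbf{A limiting model.}
Consider the Hilbert direct sum of copies of $\R^{r+q}$, one for each word. Let $\mathsf G=(\mathsf V\ \mathsf N)$ be the inclusion of the copy indexed by the empty word, and let $\ell_a$ shift copy $w$ to copy $aw$. Then $\ell_a^*\ell_b=1\{a=b\}I$ and $\ell_a^*\mathsf G=0$. These relations give $\mathsf G^*\prod_i(\ell_{w_i}+\ell_{w_i}^*)\mathsf G=\alpha_wI$, which by Lemma~\ref{lem:iso}, applied conditionally on $X$, is the limit of $G^\top Z_wG$.

Put $\mathsf P_a=\mathsf V\Lam_a\mathsf V^*$ and $\mathsf A_a=\mathsf P_a+\ell_a+\ell_a^*$. Expanding $\bar A_a=V\Lam_aV^\top+Z_a$ shows that, for every noncommutative polynomial $f$,
\begin{equation}\label{eq:fock}
G^\top f(\bar A_1,\dots,\bar A_L)G\to\mathsf G^*f(\mathsf A_1,\dots,\mathsf A_L)\mathsf G .
\end{equation}
Let $T_w$ be the polynomial defined by the recursion for $F_w$, so that $F_w=T_w(\bar A)F_0$. Since $\ell_a^*(\mathsf P_b+\ell_b)=1\{a=b\}I$, the subtracted term in the recursion cancels the action of $\ell_a^*$. By induction,
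\begin{equation}\label{eq:wick}
T_w(\mathsf A)\mathsf G=(\mathsf P_{w_1}+\ell_{w_1})\cdots(\mathsf P_{w_j}+\ell_{w_j})\mathsf G .
\end{equation}
Because $\mathsf G^*(\mathsf P_a+\ell_a)=\diag(\Lam_a,0)\mathsf G^*$, we obtain, for every nonempty word $w$,
\begin{equation}\label{eq:key}
G^\top T_w(\bar A)G\to\diag(\Lam_w,0),\qquad V^\top F_w\to\Lam_wC,\qquad N^\top F_w\to0,\qquad F_0^\top F_w\to C^\top\Lam_wC .
\end{equation}

\subsection{Performance of the algorithm}\label{app:upper}

We return to one layer. Now $T_j$ is the $j$th orthonormal polynomial of $\nu$, and for $|\theta|<1$ and $|x|\le2$,
\begin{equation}\label{eq:gen}
\sum_{j\ge0}\theta^jT_j(x)=(1-\theta x+\theta^2)^{-1}.
\end{equation}
We use the following published bound \citep{LHY2018}; see also \citet{BBK2020}. If a symmetric matrix $Z$ has independent centered entries on and above the diagonal, $\max_i\sum_j\E Z_{ij}^2\to1$, and the entries are uniformly bounded by $o((\log n)^{-1/2})$, then
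\begin{equation}\label{eq:norm}
\|Z\|\le2+o_P(1).
\end{equation}
It applies to $Z=\bar A-\bar P$ under Assumption~\ref{asmp}.

\begin{proof}[Proof of Proposition~\ref{prop:compress} and Theorem~\ref{thm:subspace}(a)]
Take $m$ so large that \eqref{eq:G} holds and $|\theta+1/\theta|>2+1/m$ for every eigenvalue $\theta$ of $\Lam$ with $|\theta|>1$.

\medskip\noindent\textbf{Step 1: The spectral measure.}
For real $\theta$, let
\[
\mu_\theta(dx)=\frac{\nu(dx)}{1-\theta x+\theta^2}+1\{|\theta|>1\}(1-\theta^{-2})\,\delta_{\theta+1/\theta}(dx).
\]
We claim that $\int T_j\,d\mu_\theta=\theta^j$. For $|\theta|<1$ this follows from \eqref{eq:gen}. For $|\theta|=1$ it follows by dominated convergence, since $1-\theta x+\theta^2\ge1-x^2/4$. For $|\theta|>1$, the continuous part is $\theta^{-2}\mu_{1/\theta}$ and contributes $\theta^{-j-2}$. The atom contributes $\theta^j-\theta^{-j-2}$, because $T_j(\theta+1/\theta)=(\theta^{j+1}-\theta^{-j-1})/(\theta-\theta^{-1})$.

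By \eqref{eq:key} and \eqref{eq:norm}, the matrix-valued spectral measure $f\mapsto G^\top f(\bar A)G$ therefore converges weakly to the measure $\mu$ that acts as $\mu_\theta$ on the $\theta$-eigenspace of $\diag(\Lam,0)$. On $[-2,2]$, $\mu$ has density $\diag(\Psi,I)$ with respect to $\nu$. The rest of $\mu$ consists of atoms outside $[-2-1/m,2+1/m]$, of total mass $\diag(\Qo,0)$.

\medskip\noindent\textbf{Step 2: The captured signal.}
Let $F_j^\perp=(I-UU^\top)F_j$. Since $I-UU^\top=1\{|\bar A|\le2+1/m\}$, Step 1 gives
\[
V^\top UU^\top V\to\Qo,\qquad F_i^{\perp\top}F_j^\perp\to\int T_iT_jh\,d\nu,\qquad F_j^{\perp\top}V\to\int T_jC^\top\Psi\,d\nu .
\]
As $h\succeq I$, the limiting Gram matrix of $(F_j^\perp)_{j<m}$ is at least $I$. The matrices $U^\top F_j$ are bounded in probability, so $\|\wt B\|=O_P(1)$. It also follows that $V^\top\Pi_mV$ converges to the matrix $Q_m$ given by
\[
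a^\top Q_ma=a^\top\Qo a+\sup_f\int\big(2f^\top C^\top\Psi a-f^\top hf\big)\,d\nu,
\]
where $f$ ranges over $\R^q$-valued polynomials of degree less than $m$. The unrestricted maximizer $h^{-1}C^\top\Psi a$ belongs to $L^2(h\,d\nu)$ by \eqref{eq:split}. Polynomials are dense in this space, because $h\,d\nu$ is finite and compactly supported. Hence $Q_m$ increases to the right side of \eqref{eq:split}, which is $Q$.

By \eqref{eq:norm} and Weyl's inequality, $U$ has at most $r$ columns with probability tending to one. This proves Theorem~\ref{thm:subspace}(a).

\medskip\noindent\textbf{Step 3: The outlying eigenvectors.}
Let $u,u'$ be columns of $U$, with eigenvalues $\lambda=\theta+1/\theta$ and $\lambda'=\theta'+1/\theta'$. By \eqref{eq:gen}, $(\lambda-x)^{-1}=\sum_j\theta^{-j-1}T_j(x)$ on $[-2,2]$. Lemma~\ref{lem:iso}, \eqref{eq:norm} and polynomial approximation then give
\[
G^\top(\lambda-Z)^{-1}G=\theta^{-1}I+o_P(1),\qquad G^\top(\lambda-Z)^{-1}(\lambda'-Z)^{-1}G=(\theta\theta'-1)^{-1}I+o_P(1).
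\]
By equicontinuity these hold uniformly over bounded sets of $\lambda,\lambda'$ with modulus at least $2+1/m$, so they apply to the random eigenvalues. The eigenvalue equation reads $u=(\lambda-Z)^{-1}V\Lam V^\top u$. The first relation therefore yields $\Lam V^\top u=\theta V^\top u+o_P(1)$ and $N^\top u=o_P(1)$. The second then yields
\[
u^\top u'=\frac{\theta\theta'}{\theta\theta'-1}\,u^\top VV^\top u'+o_P(1).
\]
In matrix form,
\begin{equation}\label{eq:out}
U^\top V\Lam-\Theta U^\top V\to0,\qquad U^\top N\to0,\qquad U^\top VV^\top U-(I-\Theta^{-2})\to0 .
\end{equation}

\medskip\noindent\textbf{Step 4: The compressions.}
Since $\phi(0)=0$, we have $\phi(\bar P)=V\phi(\Lam)V^\top+o(1)$. By \eqref{eq:key} and \eqref{eq:out}, the three types of blocks of $B^\top\phi(\bar P)B$ equal, up to $o_P(1)$,
\[
\phi(\Theta)(I-\Theta^{-2}),\qquad\phi(\Theta)\Theta^jU^\top VC,\qquad C^\top\Lam^i\phi(\Lam)\Lam^jC .
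\]
The same relations show that these are the blocks in \eqref{eq:H}, up to $o_P(1)$. Multiplying by $\wt B$ and $\wt B^\top$ proves the first claim of the proposition. All blocks of $B^\top N$ tend to zero, except that $F_0^\top N\to I$. Thus $\Pi_mN=\wt B_0+o_P(1)$, and
\begin{equation}\label{eq:Y}
Y=\Pi_m(F_0-N)+o_P(1)=\Pi_mVC+o_P(1).
\end{equation}
Together with $\wh O-O_n\to0$, this proves the second claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:minimax}]
We have
\[
\|\bar P-\Pi_m\bar P\Pi_m\|_F^2\to\tr(\Lam^2)-\tr(\Lam Q_m\Lam Q_m),\qquad \|(I-\Pi_m)\bar W\|_F^2\to\tr\{\Om(I-Q_m)\}.
\]
For large $m$, projection onto the ball of radius $m$ does not increase the losses and makes them bounded. The bounds for $\wh P$ and $\wh W$ follow from Proposition~\ref{prop:compress} and $Q_m\to Q$.

The matrix $C_*=C(C^\top C)^{-1/2}$ is an orthonormal basis of $\MC(\Om)$. By \eqref{eq:G}, \eqref{eq:key} and \eqref{eq:Y},
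\[
YS=\Pi_mVC_*+o_P(1),\qquad SH(\chi_m)_{00}S\to C_*^\top\chi_m(\Lam)C_* .
\]
As $m\to\infty$, $\|\chi_m(\Lam)-\MP_{\MC(\Lam)}\|\le e^{-c\sqrt m}=o(1/m)$ for some $c>0$. The matrix $C_*^\top\MP_{\MC(\Lam)}C_*$ has eigenvalue one exactly on $\MC(C_*^\top M_0)$, and its other eigenvalues are smaller. Hence $\PP(\rnk J=r_M)\to1$ for large $m$, and $C_*JC_*^\top\to M_0M_0^\top$ as $n\to\infty$ and then $m\to\infty$. In the same iterated limit, by \eqref{eq:bases} and Proposition~\ref{prop:compress},
\[
\wh\MP_M-\Pi_mMM^\top\Pi_m\to0,\qquad\wh\MP_k-\Pi_mR^{(k)}R^{(k)\top}\Pi_m\to0 .
\]

Suppose that the first difference has norm at most $\ep$. Then the $(r_M+1)$th singular value of $\wh\MP_M$ is at most $\ep$, so $\|(I-\wh M\wh M^\top)\Pi_mM\|^2\le2\ep$. For every unit vector $a$, it follows that
\[
\|(I-\wh M\wh M^\top)Ma\|\le\|(I-\Pi_m)Ma\|+\sqrt{2\ep}.
\]
Thus $M^\top\wh M\wh M^\top M\succeq M_0^\top QM_0-o_P(1)I$ in the iterated limit. Formula \eqref{eq:proc} and the boundedness of $d$ give the bound for $\wh M$. The argument for $\wh R^{(k)}$ is the same.
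\end{proof}

The estimates of $\rho$ and $\tau$ mentioned after Algorithm~\ref{alg} change $\bar A$ and $\bar X$ by $o_P(1)$ in spectral norm. Indeed, $\mathbf e^\top\bar A\mathbf e\to0$, and the smallest eigenvalue of $\bar X^\top\bar X$ tends to one when $p>q$. Such changes preserve \eqref{eq:G}, \eqref{eq:norm} and the limits of $G^\top Z^jG$, which are all that the proofs above use.

\subsection{Lower bounds}\label{app:lower}

This subsection requires only $n\rho\to\infty$. We fix $C_n$ and put a prior on $V$.

\begin{prop}\label{prop:bayes}
For every $\ep>0$ there is a prior on $V$ that gives $\MS_n$ probability tending to one and under which $\|V\|_F$ is bounded, together with a $\sigma$-field $\MD\supset\sigma(A,X)$, such that $\wh V=\E[V\mid\MD]$ satisfies
\[
\E\|\Cov(\vect V\mid\MD)\|\to0,\qquad\PP(\wh V^\top\wh V\preceq Q+\ep I)\to1 .
\]
\end{prop}

\begin{proof}
Take $\eta$ from Lemma~\ref{lem:Q}(b). Let $y_1,\dots,y_n$ be independent with density $\psi^2$, where $\psi$ is smooth and supported in a ball of radius $b$. We require mean zero, covariance $I$, and Fisher information $4\int\nabla\psi\nabla\psi^\top\preceq(1+\eta)I$. To construct $\psi$, multiply the square root of the standard Gaussian density by a wide smooth radial cutoff, then normalize and rescale. By Chebyshev's inequality, the signal belongs to $\MS_n$ with probability tending to one.

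We also reveal $z_i=\sqrt s\,y_i+g_i$, where the $g_i$ are independent standard Gaussian vectors and $s\le n^{-1/2}$ is chosen below. Let $\MD$ be generated by $A$, $X$ and the $z_i$. Let $\MG$ be generated by those observations that do not involve node $1$, and let $\xi$ be the vector formed by rows $2,\dots,n$ of $V$. Then $\|\xi\|\le b$, and $y_1$ is independent of $(\xi,\MG)$. Constants below may depend on $b$, $r$ and $\Lam$.

\medskip\noindent\textbf{Step 1: Choice of $s$.}
Let $\Sigma=\Cov(\xi\mid\MG)$. Raising $s$ by $1/n$ is equivalent to observing $\xi$ once more in independent standard Gaussian noise. The best linear update based on this observation lowers the conditional mean squared error by
\[
\tr\{\Sigma^2(I+\Sigma)^{-1}\}\ge\|\Sigma\|^2/(1+b^2),
\]
and the Bayes update lowers it at least as much. The error is at most $r$ when $s=0$. Summing over $\lceil\sqrt n\rceil$ steps, we find a deterministic $s\le n^{-1/2}$ with $\E\|\Sigma\|^2=O(n^{-1/2})$.

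\medskip\noindent\textbf{Step 2: One node has little effect on the others.}
Let $\MF$ be any $\sigma$-field with $\MG\subset\MF\subset\sigma(\MD,y_1)$, and put
\[
\beta(\MF)=\sup_{\|a\|=1}\E\big[\langle a,\xi-\E[\xi\mid\MG]\rangle^2\mid\MF\big]\le4b^2 .
\]
Both $\|\Cov(\xi\mid\MF)\|$ and $\|\E[\xi\mid\MF]-\E[\xi\mid\MG]\|^2$ are at most $\beta(\MF)$. Given $y_1$, the only observations at node $1$ that depend on $\xi$ are $A_{12},\dots,A_{1n}$. Comparing their law with that of independent $\mathrm{Ber}(\rho)$ variables bounds the conditional mutual information:
\[
I(\xi;\MF\mid\MG)\le\sum_{j\ge2}\E\frac{(P_{1j}-\rho)^2}{\rho(1-\rho)}\le b^4\|\Lam\|^2 .
\]
Let $\mathcal L$ be the density of the law of $\xi$ given $\MF$ with respect to its law given $\MG$, evaluated at $\xi$. Then $\E(\log\mathcal L)_+\le I(\xi;\MF\mid\MG)+1$. Splitting according to whether $\mathcal L\le n^{1/8}$ gives
\[
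\beta(\MF)\le n^{1/8}\|\Sigma\|+4b^2\,\PP(\mathcal L>n^{1/8}\mid\MF).
\]
By Step 1 and Markov's inequality,
\begin{equation}\label{eq:beta}
\sup_{\MF}\E\beta(\MF)=O(1/\log n).
\end{equation}
Write $\wh y_j=\E[y_j\mid\MD]$ and $\wt y_j=\E[y_j\mid\MG]$. Put $\wh Q=\wh V^\top\wh V=n^{-1}\sum_j\wh y_j\wh y_j^\top$ and $\wt Q=n^{-1}\sum_{j\ge2}\wt y_j\wt y_j^\top$. Taking $\MF=\MD$ in \eqref{eq:beta}, and noting that the first row of $V$ has norm at most $b/\sqrt n$, proves the first claim of the proposition. It also shows that $\wh Q-\wt Q\to0$.

\medskip\noindent\textbf{Step 3: The information in the edges at node $1$.}
Condition on $\MG$ and regard $y_1$ as a parameter, with $\xi$ integrated out. For $j\ge2$, let $\MF_j=\sigma(\MG,y_1,A_{12},\dots,A_{1,j-1})$. By \eqref{eq:latent},
\[
\pi_j:=\PP(A_{1j}=1\mid\MF_j)=\rho+c_ny_1^\top\Lam\,\E[y_j\mid\MF_j].
\]
By the chain rule, the Fisher information about $y_1$ in $(A_{12},\dots,A_{1n})$, averaged over $y_1$, is
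\[
\mathcal I=\sum_{j\ge2}\E\left[\frac{\nabla\pi_j\nabla\pi_j^\top}{\pi_j(1-\pi_j)}\,\middle|\,\MG\right],
\]
where gradients are taken in $y_1$. The law of $\xi$ given $\MF_j$ is its law given $\MG$, tilted by the likelihood of the earlier edges. The gradient of the logarithm of that likelihood is
\[
\zeta_j=\sum_{2\le l<j}c_n\Lam y_l\,\frac{A_{1l}-P_{1l}}{P_{1l}(1-P_{1l})}.
\]
Given all latent positions, the summands are independent and centered, with variance $O(1/n)$ and size $O((n\rho)^{-1/2})$. Hence $\E\|\zeta_j\|^4=O(1)$. Differentiating the tilted mean gives $\nabla\pi_j=c_n(\Lam\wt y_j+\Delta_{jj})$, where
\[
\Delta_{jl}=\Lam\big(\E[y_l\mid\MF_j]-\wt y_l\big)+\Cov(\zeta_j,y_l\mid\MF_j)\Lam y_1 .
\]

For a scalar variable $\zeta$, the Cauchy--Schwarz inequality gives $\|\Cov(\zeta,\xi\mid\MF_j)\|^2\le\beta(\MF_j)\E[\zeta^2\mid\MF_j]$. Therefore, by \eqref{eq:beta} and the fourth moment bound,
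\[
\frac1n\sum_{l\ge2}\E\|\Delta_{jl}\|^2\le O(1)\,\E\big[\beta(\MF_j)(1+\|\zeta_j\|^2)\big]=o(1),
\]
uniformly in $j$. Permuting nodes $j,\dots,n$ preserves the joint law, $\MF_j$ and $\zeta_j$. So $\E\|\Delta_{jl}\|^2$ is the same for all $l\ge j$, and $\E\|\Delta_{jj}\|^2\le o(1)\,n/(n-j+1)$. It is also $O(1)$, since $y_j$ is bounded. Consequently $n^{-1}\sum_j\E\|\Delta_{jj}\|^2\to0$. Finally, $c_n^2/\{\pi_j(1-\pi_j)\}=(1+o(1))/n$ uniformly, and we conclude that
\[
\E\|\mathcal I-\Lam\wt Q\Lam\|\to0 .
\]

\medskip\noindent\textbf{Step 4: The van Trees inequality.}
Given $y_1$, the first row of $X$, the vector $z_1$ and the loop $A_{11}$ are independent of each other and of the other observations. Their Fisher information matrices are $\Om$, $sI$ and $O(1/n)$. The van Trees inequality states that the mean squared error matrix is at least the inverse of the sum of the prior information and the averaged information in the data \citep{Gill1995}. It applies here because the prior is smooth with compact support and the likelihood is smooth and positive. Conditionally on $\MG$, it gives
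\[
\E[(y_1-\wh y_1)(y_1-\wh y_1)^\top\mid\MG]\succeq\big\{(1+\eta+\kappa_n)I+\Om+\Lam\wt Q\Lam\big\}^{-1},
\]
where $\kappa_n\ge0$ and $\E\kappa_n\to0$. The left side equals $I-\E[\wh y_1\wh y_1^\top\mid\MG]$. Hence
\begin{equation}\label{eq:vt}
\E[\wh y_1\wh y_1^\top\mid\MG]\preceq\Phi(\wt Q)+(\eta+\kappa_n)I .
\end{equation}

\medskip\noindent\textbf{Step 5: A bound in probability.}
Let $g(Q')$ be the positive part of $Q'-\Phi(Q')-\eta I$. This function is continuous on the compact set $\{0\preceq Q'\preceq b^2I\}$. We use, in order, exchangeability of the nodes, $\wh Q-\wt Q\to0$, the bound \eqref{eq:vt}, and $\wh Q-\wt Q\to0$ again:
\begin{align*}
\E\tr\{g(\wh Q)\wh Q\}&=\E\,\wh y_1^\top g(\wh Q)\wh y_1=\E\,\wh y_1^\top g(\wt Q)\wh y_1+o(1)\\
&\le\E\tr\big[g(\wt Q)\{\Phi(\wt Q)+\eta I\}\big]+o(1)=\E\tr\big[g(\wh Q)\{\Phi(\wh Q)+\eta I\}\big]+o(1).
\end{align*}
Rearranging gives $\E\|g(\wh Q)\|_F^2\to0$. So $\wh Q\preceq\Phi(\wh Q)+2\eta I$ with probability tending to one, and Lemma~\ref{lem:Q}(b) completes the proof.
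\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subspace}(b) and of the lower bounds in Theorem~\ref{thm:minimax}]
Use the prior of Proposition~\ref{prop:bayes}, and let $\Sigma_{\MD}=\Cov(\vect V\mid\MD)$. If $\wh\Pi$ has rank at most $r'$, then
\[
\E\|\wh\Pi(V-\wh V)\|_F^2\le rr'\,\E\|\Sigma_{\MD}\|\to0 .
\]
Thus $V^\top\wh\Pi V\preceq\wh V^\top\wh V+o_P(1)I\preceq Q+2\ep I$ with probability tending to one. The prior gives $\MS_n$ probability tending to one, and $\ep$ is arbitrary. This proves Theorem~\ref{thm:subspace}(b). Applying it to $\wh M\wh M^\top$ and $\wh R^{(k)}\wh R^{(k)\top}$, and using \eqref{eq:proc} and \eqref{eq:bases}, gives the lower bounds for the components.

For the signal matrices, we may project any estimator onto a fixed ball that contains all the signals. The event that the signal is outside $\MS_n$ then contributes $o(1)$ to the Bayes risk, so it suffices to bound the Bayes risk given $\MD$. For $\bar W$, this risk is $\tr\{\Om(I-\E\wh Q)\}$. For $\bar P$, the difference $\E[\bar P\mid\MD]-\wh V\Lam\wh V^\top$ is a fixed linear combination of $n\times n$ blocks of $\Sigma_{\MD}$, and $\E\|\Sigma_{\MD}\|_F^2\le b^2\E\|\Sigma_{\MD}\|\to0$. The Bayes risk is therefore
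\[
\E\|\bar P\|_F^2-\E\|\wh V\Lam\wh V^\top\|_F^2+o(1)=\tr(\Lam^2)-\E\tr(\Lam\wh Q\Lam\wh Q)+o(1).
\]
If $0\preceq Q'\preceq Q''$, then $\tr(\Lam Q'\Lam Q')\le\tr(\Lam Q'\Lam Q'')\le\tr(\Lam Q''\Lam Q'')$. Since $\wh Q$ is bounded and $\PP(\wh Q\preceq Q+\ep I)\to1$, letting $\ep\to0$ gives both bounds.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:control}]
By Theorem~\ref{thm:subspace}, $a$ is recoverable if and only if $Qa\ne0$. Decompose $a=\sum_\theta a_\theta$ along the eigenspaces of $\Lam$. By \eqref{eq:split}, $Qa=0$ if and only if $a_\theta=0$ for $|\theta|>1$ and
\[
\sum_{|\theta|\le1}\frac{C^\top a_\theta}{1-\theta x+\theta^2}=0\qquad\text{for all }|x|<2 .
\]
For distinct nonzero $\theta\in[-1,1]$, these rational functions have distinct poles, and for $\theta=0$ the function is constant. They are linearly independent, so the condition says that $C^\top a_\theta=0$ for every $\theta$. By the Vandermonde determinant, this is equivalent to $\Om\Lam^ja=0$ for $0\le j<r$. This proves both descriptions.

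For such $a$, the component $a_0$ is orthogonal to $\MC(\Lam)+\MC(\Om)=\R^r$, so it vanishes. Hence $a\in\MC(\Lam)\cap\MC(\Om)^\perp\subset\MC(R_0^{(1)})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trunc}]
The matrix $A$ is a multiple of $A'=\bar A+t\,\mathbf e\mathbf e^\top$ for some $t=t_n>0$. Step 1 of Appendix~\ref{app:upper} remains valid when $\mathbf e$ is appended to $N$. For nonreal $z$, it shows that $G^\top(\bar A-z)^{-1}\mathbf e\to0$ and that $\mathbf e^\top(\bar A-z)^{-1}\mathbf e$ has a nonreal limit. By the Sherman--Morrison formula,
\[
G^\top(A'-z)^{-1}G-G^\top(\bar A-z)^{-1}G\to0 .
\]
So the spectral measure of $A'$ with respect to $G$ also converges weakly to $\mu$.

Under weak convergence, a bounded number of points carries asymptotically no more than the total mass of the atoms of the limit. If $\Pi'$ projects onto the chosen eigenvectors, it follows that
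\[
G^\top(I-\Pi')G\succeq(1-o_P(1))\diag(I-\Qo,I).
\]
The chosen singular vectors span $\MC(F_0)$ with probability tending to one. Thus
\begin{align*}
\|(I-\wt\Pi)Va\|^2&=\min_c\|(I-\Pi')(Va-F_0c)\|^2\\
&\ge(1-o_P(1))\min_c\big\{(a-Cc)^\top(I-\Qo)(a-Cc)+\|c\|^2\big\}.
\end{align*}
The last minimum equals $a^\top\{(I-\Qo)^{-1}+\Om\}^{-1}a=a^\top(I-\Qt)a$, which proves the bound.

Since $I+\Lam\Qo\Lam=\max(I,\Lam^2)$, we have $\Qt=\Phi(\Qo)\preceq\Phi(Q)=Q$. Equality holds if and only if $\Lam(Q-\Qo)\Lam=0$. By \eqref{eq:split}, and because $\Psi$ is invertible and commutes with $\Lam$, this is equivalent to $\Lam C=0$, that is, to $\Lam\Om=0$. If $r_M\ge1$, then $\Lam\Om\ne0$. The columns of $M_0$, $R_0^{(1)}$, $R_0^{(2)}$ span $\R^r$, so $Q-\Qt$ has a nonzero compression to at least one of them. The last claim follows from \eqref{eq:proc}, as the trace of the square root is strictly increasing.
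\end{proof}

\subsection{Multiplex networks}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\textbf{Lower bounds.}
The sequence $\Phi^t(I)$ decreases, so $Q$ exists and is a fixed point. The proof of Lemma~\ref{lem:Q}(b) is unchanged. In Step 2 of Proposition~\ref{prop:bayes}, the information bound becomes $b^4\sum_a\|\Lam_a\|^2$. In Step 3, reveal the edges at node $1$ one layer after another, and include all earlier edges in the score. When edge $(1,j)$ of a layer is about to be revealed, the conditioning $\sigma$-field and the score are still invariant under permutations of nodes $j,\dots,n$. The same estimates therefore give $\E\|\mathcal I-\sum_a\Lam_a\wt Q\Lam_a\|\to0$. The rest of Appendix~\ref{app:lower} applies with the new $\Phi$.

\medskip\noindent\textbf{The compressions.}
Let $\mathsf F_w=T_w(\mathsf A)(\mathsf VC+\mathsf N)$. By \eqref{eq:fock}, inner products among $V$, $N$ and the $F_w$ converge to those among $\mathsf V$, $\mathsf N$ and the $\mathsf F_w$. By \eqref{eq:wick}, the part of $\mathsf F_w$ in the last $q$ coordinates of the copies is $\ell_{w_1}\cdots\ell_{w_j}\mathsf N$. These parts are orthonormal, so the limit of $B^\top B$ is at least $I$ and $\|\wt B\|=O_P(1)$. By \eqref{eq:key}, for $l\ge1$, both $F_v^\top\bar P_a^lF_w$ and $F_0^\top F_{v^*a^lw}$ converge to $C^\top\Lam_v^\top\Lam_a^l\Lam_wC$. Proposition~\ref{prop:compress} and \eqref{eq:Y} follow for each layer as before.

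\medskip\noindent\textbf{The captured signal.}
Let $Q^{(t)}=\Phi^t(0)$ and $\Gamma_t=\Om+\sum_a\Lam_aQ^{(t)}\Lam_a$. In the limiting model, consider the linear message passing iteration
\[
\mathsf Y_0=0,\qquad\mathsf Y_{t+1}=\Big\{\mathsf F_\emptyset C^\top+\sum_a(\mathsf P_a+\ell_a)\mathsf Y_t\Lam_a\Big\}(I+\Gamma_t)^{-1}.
\]
It is used only in the proof. By \eqref{eq:wick}, the columns of $\mathsf Y_m$ lie in the span of the $\mathsf F_w$ with $|w|<m$.

We claim that $\mathsf V^*\mathsf Y_t=\mathsf Y_t^*\mathsf Y_t=Q^{(t)}$. If this holds at time $t$, the expression in braces equals
\[
\mathsf V\Gamma_t+\mathsf NC^\top+\sum_a\ell_a\mathsf Y_t\Lam_a .
\]
These terms have mutually orthogonal ranges, so the Gram matrix of the sum is $\Gamma_t^2+\Gamma_t$. Hence $\mathsf V^*\mathsf Y_{t+1}$ and $\mathsf Y_{t+1}^*\mathsf Y_{t+1}$ both equal $\Gamma_t(I+\Gamma_t)^{-1}=Q^{(t+1)}$, as claimed. In particular, $\|(\mathsf V-\mathsf Y_m)x\|^2=x^\top(I-Q^{(m)})x$ for $x\in\R^r$. The limit $Q_m$ of $V^\top\Pi_mV$ therefore satisfies $Q_m\succeq Q^{(m)}$. The lower bound gives $Q_m\preceq Q$.

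\medskip\noindent\textbf{Uniqueness of the fixed point.}
The sequence $Q^{(t)}$ increases to a fixed point $Q_-\preceq Q$. Its column space is $\MC(\Om)+\sum_a\Lam_a\MC(Q_-)$. This space contains $\MC(\Om)$ and is invariant under every $\Lam_a$, so $Q_-\succ0$ by hypothesis. Let $\alpha\in(0,1]$ be the largest number with $\alpha Q\preceq Q_-$, and put $\Gamma=\Om+\sum_a\Lam_aQ\Lam_a\succ0$. If $\alpha<1$, then
\[
Q_-=\Phi(Q_-)\succeq\alpha\Gamma(I+\alpha\Gamma)^{-1}\succ\alpha\Gamma(I+\Gamma)^{-1}=\alpha Q,
\]
contradicting the choice of $\alpha$. Thus $Q_-=Q$ and $Q_m\to Q$.

Finally, $L^{-1}\sum_aC_*^\top\MP_{\MC(\Lam_a)}C_*$ has eigenvalue one exactly on $\MC(C_*^\top M_0)$. The proof of the upper bounds in Appendix~\ref{app:upper} now applies to each source.
\end{proof}

\end{document}
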